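# Detective Does Not Learn Its Crowd: Verification Bias in Fake News Detection via Crowd Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm Detective of Tschiatschek et al. uses flags to choose the stories that an expert reviews, and uses the reviews to grade the users who flagged. We ask whether this loop learns the crowd. It does not. When story values are continuously distributed, Detective has linear regret for *every* crowd that contains an informative user, and no sublinear amount of extra exploration helps. With integer values, it can do worse than random selection by an arbitrarily large factor, even if every user is honest. This disproves its published $\tilde O(\sqrt T)$ regret bound. We then give a repair, Bystander, which grades a user only on stories that would have been reviewed whatever she had done. For heavy-tailed values and $n$ users, its regret over $T$ epochs is at most $\tilde O(n)$ epochs' worth of utility, with only polylogarithmic dependence on $T$. This holds for arbitrary audiences, and the dependence on $n$ is optimal up to logarithms.

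## 1 Introduction

Social networks let users flag stories as fake, but experts can check only a few stories each day. Users differ widely in accuracy, so the network must learn whose flags to trust.

**Learning about users.** Tschiatschek, Singla, Gomez Rodriguez, Merchant and Krause [1] proposed Detective for this task. It records each user's responses to the reviewed stories and samples her accuracy from the resulting posterior. It then reviews the stories with the highest expected utility. Theorem 1 of [1] states that its regret is $\tilde O(\sqrt T)$.

### 1.1 Grading users on the stories they selected

Suppose that a user's stories are reviewed only when she flags them. Her record then says that she flags everything, whether fake or not. Her flags come to look worthless, although they are the reason the fakes were found.

This example is extreme. One might hope that the distortion fades under posterior sampling, or that it preserves the ranking of stories. So we ask: *for which crowds does Detective converge to the optimal policy, and how much can it lose when it does not?*

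### 1.2 Our Contributions

- With continuous values, Detective converges to the optimal policy for no informative crowd (Theorem 1). The result covers every audience distribution and budget. It also covers MAP estimates, posterior means and any $o(T)$ amount of forced exploration.
- On an explicit stream with $n$ flaggers, Detective earns an $O(1/n)$ fraction of the utility of random selection (Theorem 2). The stream lies within the setting of Theorem 1 of [1] and refutes it, in both its frequentist and Bayesian readings.
- Bystander keeps the same four counters per user and has regret $O(Vn\log^3(nMT))$ under heavy-tailed values (Theorem 3). Here $M$ is the number of stories per epoch and $V$ is the utility scale of one epoch. The constant does not depend on the audiences.

## 2 Related Work

**Contemporary results.** Revelas, Boldea and Werker [2] show that selection drops out of Bayes' rule in a regression of labels on features. Detective models flags given labels, and there selection does not drop out. Valdrighi, Valera and Raimundo [3] give an example in which retraining on accepted cases ends far from the right model. Hamidi and Bayati [4] construct instances on which Thompson sampling with a wrong prior or noise law fails. In our results the flagging model is correct, and Theorem 1 holds for every informative parameter vector.

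**Verification bias.** The distortion of test accuracy by selective verification is classical [5]. Testing whether a policy is optimal for the beliefs generated by its own data is the idea behind the equilibrium notions of [6, 7].

**Learning from truncated samples.** Walter [8] estimates the accuracies of two tests when only positive cases are verified. Fotakis, Kalavasis and Tzamos [9] learn a truncated product distribution by keeping a coordinate only if flipping it leaves the sample in the truncation set. Our rule for grading users is their test, adapted to top-$k$ selection. They assume a fixed set on which the test passes often. Here the set is produced by the learner and keeps moving, and we bound regret.

**Contextual bandits.** Our problem is also a logistic bandit. General bounds for it [10, 11] need no assumption on values. They grow as $\sqrt T$ and involve the inverse slope of the link, which here can be exponential in the audience size. Logarithmic regret is known under margin and context-diversity conditions [12]. We use the margin idea from that literature, but need neither diversity nor a bound on the slope.

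## 3 The Model

We use the simplified protocol analyzed in [1], in which a story is worth reviewing only in the epoch when it appears.

### 3.1 News Generation and Spread

There are $n$ users who can flag. Each epoch brings $M$ stories, of which $k$ are reviewed, where $1\le k<M$. Story $i$ has two observed attributes:

- an *audience* $A_i$, the users who have seen it when the decision is made;
- a *value* $v_i\ge0$, the utility of blocking it if it is fake.

Its label $Y_i\in\{f,\bar f\}$ is $f$ (fake) with known probability $\omega\in(0,1)$. Labels are independent of each other, of the attributes and of the past.

### 3.2 Users' Activity of Flagging the News

Given the labels and attributes, the responses $X_{iu}\in\{0,1\}$ for $u\in A_i$ are independent. User $u$ flags a fake story with probability $a_u\in(0,1)$ and a genuine one with probability $b_u\in(0,1)$. In the notation of [1], $a_u=\theta_{u,f}$ and $b_u=1-\theta_{u,\bar f}$. She is *informative* if $a_u\ne b_u$.

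For a probability $z$, write $z(1)=z$ and $z(0)=1-z$. Put $o=\omega/(1-\omega)$. A story with audience $A$ and responses $x$ is fake with probability
$$p=\frac{1}{1+e^{-L}/o},\qquad L=\sum_{u\in A}\log\frac{a_u(x_u)}{b_u(x_u)}.$$
We write $\tilde p,\tilde L$ for the same quantities under parameters $(\tilde a,\tilde b)$, and likewise with hats.

### 3.3 Selecting News to Get Expert's Label

The rule TopX$(\tilde a,\tilde b)$ selects the $k$ stories with the largest scores $v_i\tilde p_i$. Opt is TopX with the true parameters. Random selects $k$ of the epoch's stories uniformly.

For each user and label, Detective counts the reviewed stories that she flagged and those that she saw without flagging. We count only responses given before the review. In each epoch it updates Beta priors with these counts, samples $(\tilde a,\tilde b)$ and calls TopX.

### 3.4 Objective: Regret

The utility $\mathrm{Util}(T)$ is the expected total value of the fake stories selected in $T$ epochs. Regret is the shortfall relative to Opt. If Opt selects $S_t^*$ and the algorithm selects $S_t$, then
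$$\mathrm{Regret}(T)=\sum_{t\le T}\mathbb E\,\ell_t,\qquad \ell_t=\sum_{i\in S_t^*}v_ip_i-\sum_{i\in S_t}v_ip_i\ \ge 0 .$$

Besides Hoeffding's and Pinsker's inequalities, we use two standard facts.

- If $Z\sim\mathrm{Beta}(r,s)$, then $P(|Z-\mathbb EZ|>z)\le2e^{-2(r+s+1)z^2}$ [13].
- Two increasing functions of one random variable have nonnegative covariance (Chebyshev's association inequality).

## 4 Our Methodology

We first show that the records kept by Detective lead it astray. We then identify the responses that can safely be counted and build an algorithm on them.

### 4.1 Learning Users' Params: All Reviewed News

The analysis in [1] invokes a theorem on sampling from the exact posterior [14]. The exact likelihood has a factor
$$\omega\prod_{u\in A} a_u(x_u)+(1-\omega)\prod_{u\in A} b_u(x_u)$$
for every *unreviewed* story, and Detective omits these factors. This would be harmless if selection ignored the flags.

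Call an algorithm *plug-in* if it keeps Detective's counts and meets two conditions.

1. Before each epoch it chooses parameters $\phi_t$. For every $\epsilon>0$, once each user's record under each label is long enough, $\phi_t$ is within $\epsilon$ of the recorded flag frequencies with conditional probability at least $1-\epsilon$.
2. It selects by TopX$(\phi_t)$, except in an expected $o(T)$ of the first $T$ epochs.

Detective is plug-in, and so are its MAP and posterior-mean variants.

Call the stream *smooth* if the pairs $(A_i,v_i)$ are i.i.d., $\mathbb Ev_i<\infty$, and given $A_i$ the value has a density that is positive on some interval $(c,\infty)$. Intervals $(0,c)$ for all audiences work equally well. We discard users who belong to no possible audience.

**Theorem 1.** *On every smooth stream, for every crowd with at least one informative user, every plug-in algorithm satisfies*
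$$\liminf_{T\to\infty}\mathrm{Regret}(T)/T>0 .$$

*Proof.* Smoothness has two consequences. Ties between scores have probability zero. Also, given any possible audiences, every nonempty open cone of positive value vectors has positive probability.

*Step 1: the records that Opt would produce.* Let $\hat a_u$ and $\hat b_u$ be the probabilities that $u$ flags story 1, given that she sees it, that Opt selects it, and that it is fake or genuine, respectively. They lie in $(0,1)$. If $u$ is uninformative, Opt ignores her, so $\hat a_u=\hat b_u=a_u$.

If $u$ is informative, let $\sigma_u(x)$ be the probability that Opt selects a genuine story to which she responds $x$. Then
$$\hat b_u=\frac{b_u\sigma_u(1)}{b_u\sigma_u(1)+(1-b_u)\sigma_u(0)}.$$
Suppose $a_u>b_u$. Her flag raises the story's score, so it never removes the story from the selection, and on an open cone it adds it. Hence $\sigma_u(1)>\sigma_u(0)$. The case $a_u<b_u$ is symmetric. So every informative user satisfies
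$$(\hat b_u-b_u)(a_u-b_u)>0. \tag{1}$$

*Step 2: these records misrank stories.* We claim that $\hat p/p$ is not constant over the possible pairs $(A,x)$. Suppose that $\hat p=\kappa p$ throughout. Taking reciprocals gives
$$e^{-\hat L}=\kappa^{-1}e^{-L}+o\,(\kappa^{-1}-1). \tag{2}$$
We show that $\kappa=1$, in two cases.

Suppose some possible audience has two informative users. Vary their two responses and fix the others. The left side of (2) is then a $2\times2$ matrix of rank one. On the right, $e^{-L}$ has entries $g_ih_j$ with $g_0\ne g_1$ and $h_0\ne h_1$. So the right side has determinant
$$\kappa^{-1}o\,(\kappa^{-1}-1)(g_1-g_0)(h_1-h_0),$$
which vanishes only if $\kappa=1$.

Otherwise, take an audience whose only informative user is $u$. Given $u$'s response to a story, its chance of selection is the same under both labels. Hence $\hat a_u(x)/\hat b_u(x)$ is a constant multiple of $a_u(x)/b_u(x)$, and $e^{-\hat L}$ is a constant multiple of $e^{-L}$. Since $e^{-L}$ takes two values, (2) again forces $\kappa=1$.

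Thus $\hat L=L$. For an audience $A$ containing an informative user, (1) now gives a contradiction:
$$1=\sum_x e^{\hat L}\prod_{u\in A}\hat b_u(x_u)=\sum_x e^{L}\prod_{u\in A}\hat b_u(x_u)=\prod_{u\in A}\left(1+\frac{(\hat b_u-b_u)(a_u-b_u)}{b_u(1-b_u)}\right)>1 .$$
This proves the claim.

Take two stories with different ratios $\hat p/p$. On an open cone of values, $p$ and $\hat p$ rank them in opposite orders, with $k-1$ other stories above both and the rest below both. On that cone TopX$(\hat a,\hat b)$ has positive loss.

Let $R(\phi)$ be the expectation of $\min\{\ell,1\}$, where $\ell$ is the one-epoch loss of TopX$(\phi)$. We have shown that $R(\hat a,\hat b)>0$. Since ties have probability zero, $R$ is continuous at $(\hat a,\hat b)$ by bounded convergence.

*Step 3: low regret would produce these records.* Suppose $\mathrm{Regret}(T_j)/T_j\to0$ along some sequence $T_j\to\infty$. Let $G>0$ be the gap between the $k$-th and $(k+1)$-th true scores in an epoch. For every $g>0$,
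$$P(S_t\ne S_t^*)\le P(G<g)+\mathbb E\ell_t/g .$$
So the expected number of epochs up to $T_j$ with $S_t\neq S_t^*$ is $o(T_j)$.

Each such epoch moves each count by at most $k$ from what Opt would have collected. Opt's counts are i.i.d. sums with positive means. By the law of large numbers and condition 1, $\phi_t\to(\hat a,\hat b)$ in probability, uniformly over $T_j/2\le t\le T_j$.

The parameter $\phi_t$ is independent of the stories of epoch $t$. Condition 2 therefore gives
$$\mathrm{Regret}(T_j)\ge\sum_{T_j/2\le t\le T_j}\mathbb E R(\phi_t)-o(T_j)\ge\left(\tfrac12R(\hat a,\hat b)-o(1)\right)T_j,$$
a contradiction. ∎

### 4.2 How Much Detective Can Lose

The constant in Theorem 1 may be small, so the theorem does not conflict with the 100-epoch simulations in [1]. However, the bias accumulates over the viewers of a story, and it can outweigh all the evidence that they supply.

Take $M=2$, $k=1$ and two independent sources.

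- With probability $n^{-3}$, the first source emits a *viral* story, seen by all $n$ users and of value $n^4$. Otherwise it emits a *local* story, seen by one uniformly random user and of value 1.
- The second source emits a story that nobody has seen. Its value is 0 with probability $1/n$ and 1 otherwise.

The future viewers counted by the values form a separate pool who never flag. So it does not matter here whether responses after a review are counted.

**Theorem 2.** *Fix $\eta\in(0,1/3)$ and let $n$ be large enough in terms of $\eta$. Suppose that $\omega,a_u,b_u\in[\eta,1-\eta]$ and $|a_u-b_u|\ge\eta$ for all $u$. On the stream above, for any Beta priors,*
$$\limsup_{T\to\infty}\frac{\mathrm{Util}(T,\mathrm{Detective})}{T}\le3,\qquad \frac{\mathrm{Util}(T,\mathrm{Random})}{T}\ge\frac{\omega n}{2}.$$

*Proof.* Random earns $\omega n/2$ per epoch from the viral stories alone.

For Detective, exchange the names of a user's two responses where necessary, so that $a_u>b_u$. Put
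$$\lambda_u=\log\frac{a_u(1-b_u)}{b_u(1-a_u)}\ge4\eta.$$
Constants in $O(\cdot)$ depend only on $\eta$. Statements about large $t$ hold almost surely.

Given the sample of epoch $t$, a local story to which $u$ responds $x$ is reviewed with probability
$$\sigma_{u,x}(t)=\tfrac1n+\left(1-\tfrac1n\right)\mathbf 1\{\tilde a_u(x)>\tilde b_u(x)\},$$
whatever its label. Let $\bar\sigma_{u,x}\in[1/n,1]$ be the average of this quantity up to epoch $t$.

By the strong law for bounded martingale differences, local stories contribute
$$(1-n^{-3})\,\tfrac tn\,\omega\,a_u(x)\,\bar\sigma_{u,x}+o(t)$$
to $u$'s count of response $x$ on fake stories. For genuine stories, replace $\omega a_u(x)$ by $(1-\omega)b_u(x)$. These contributions are $\Omega(t/n^2)$. Viral stories add at most $(n^{-3}+o(1))t$, which changes each count by a factor $1+O(1/n)$.

All counts grow linearly. By the Beta tail bound and Borel–Cantelli, the difference between the samples and the recorded frequencies tends to zero. The frequency of each response is $\Omega(1/n)$. So for large $t$,
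$$\frac{\tilde a_u(x)}{\tilde b_u(x)}=\bigl(1+O(1/n)\bigr)\,\frac{a_u(x)}{b_u(x)}\cdot\frac{b_u\bar\sigma_{u,1}+(1-b_u)\bar\sigma_{u,0}}{a_u\bar\sigma_{u,1}+(1-a_u)\bar\sigma_{u,0}}. \tag{3}$$

Dividing the case $x=1$ by the case $x=0$ shows that the sampled log odds ratio is $\lambda_u+O(1/n)>0$. Hence $\tilde a_u>\tilde b_u$ eventually, so $\bar\sigma_{u,1}\to1$ and $\bar\sigma_{u,0}\to1/n$. Substituting in (3), for large $t$,
$$\log\frac{\tilde a_u(1)}{\tilde b_u(1)}=O(1/n),\qquad\log\frac{\tilde a_u(0)}{\tilde b_u(0)}=-\lambda_u+O(1/n).$$
Thus a flag counts for almost nothing, while silence counts as evidence that the story is genuine.

A viral story with $s$ silent viewers therefore has $\tilde L\le-4\eta s+O(1)$. If $s\ge\eta n/2$, its score is at most $n^4e^{-2\eta^2n+O(1)}<\omega$. Eventually, then, a viral story is reviewed only if $s<\eta n/2$ or the other story has value 0.

Under either label, each viewer is silent with probability at least $\eta$. So $P(s<\eta n/2)\le e^{-\eta n/8}$ by the Chernoff bound. The realized utility per epoch has upper limit at most
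$$1+n^{-3}\cdot n^4\left(1/n+e^{-\eta n/8}\right)\le3 .$$
Utility per epoch is bounded, so the same holds in expectation by Fatou's lemma. ∎

An epoch of this stream has finitely many realizations, so the constant $C$ in Theorem 1 of [1] is finite. Yet the regret is linear, because Opt earns at least as much as Random. The crowds covered by Theorem 2 have positive prior probability, and regret is nonnegative for all other crowds. Hence the Bayesian regret is linear too.

### 4.3 Learning Users' Params: Non-Pivotal Responses

One might try to remove the bias by reweighting the responses. The following observation, in the spirit of [9, Lemma 1], shows that some responses must get weight zero.

**Proposition 1.** *Suppose a story with audience $A$ is reviewed exactly when $x$ lies in a fixed set $Q$. Let $u$'s response enter her record with weight $g(x)$, where $g=0$ outside $Q$. Suppose the record is unbiased for all flag probabilities $z\in(0,1)^A$, that is,*
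$$\sum_xg(x)(x_u-z_u)\prod_{w\in A}z_w(x_w)=0 .$$
*Then $g$ does not depend on $x_u$. In particular, $g(x)=0$ whenever changing $x_u$ would take $x$ out of $Q$.*

*Proof.* The sum equals
$$z_u(1-z_u)\sum_{x_{-u}}\bigl[g(1,x_{-u})-g(0,x_{-u})\bigr]\prod_{w\ne u}z_w(x_w).$$
The products are linearly independent polynomials, so every bracket vanishes. ∎

### 4.4 Our Algorithm Bystander

A story is *credited* to its viewer $u$ if it would have been selected whatever responses $u$ had given in that epoch. Let $N_{u,y}$ be the number of stories with label $y$ credited to $u$ so far. Define
$$W(A)=\sum_{u\in A}\sum_{y\in\{f,\bar f\}}\frac1{1+N_{u,y}},\qquad\delta=(nMT)^{-3},\qquad\Lambda=\log(1/\delta).$$

> **Algorithm Bystander** (horizon $T$, constant $c$). In each epoch:
>
> 1. Sample $(\tilde a,\tilde b)$ from the Beta posteriors given by uniform priors and the credited responses.
> 2. If some story has $W(A_i)>c/\Lambda^2$, select the $k$ stories with the largest $W(A_i)$, breaking ties by index. Call this a *calibration* epoch.
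> 3. Otherwise select by TopX$(\tilde a,\tilde b)$.
> 4. Add each reviewed story to the records of the viewers to whom it is credited.

One extra call to TopX decides whether story $i$ is credited to $u$. Set her response to $i$ so as to minimize its score, and her other responses so as to maximize the other scores.

**Analysis.** We make the following assumptions.

1. The parameters $\omega,a_u,b_u$ lie in $[\eta,1-\eta]$.
2. In each epoch, the audiences and the laws of the values are chosen arbitrarily as functions of the past. The values are then drawn independently and are positive.
3. Each tail $H_i(z)=P(v_i>z)$ satisfies $H_i(rz)\ge r^{-\alpha}H_i(z)$ for all $r\ge1$ and $z>0$. In particular, $H_i$ is continuous.
4. Under the chosen laws, the expected sum of the $k$ largest values is at most $V$.

Pareto values with index in $(1,\alpha]$ qualify. With i.i.d. audiences and Pareto values, Theorem 1 applies to the very same stream.

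**Theorem 3.** *There are $c=c(\eta)>0$ and $C=C(\eta,\alpha)$ such that*
$$\mathrm{Regret}(T,\mathrm{Bystander})\le C\,V\,n\log^3(nMT).$$

We need three lemmas. Below, $C$ denotes constants that depend only on $\eta$ and $\alpha$.

**Lemma 1.** *In each epoch, except with probability $O(\delta)$, every user satisfies*
$$|\tilde a_u-a_u|\le4\sqrt{\Lambda/(1+N_{u,f})},\qquad|\tilde b_u-b_u|\le4\sqrt{\Lambda/(1+N_{u,\bar f})}.$$

*Proof.* Fix $u$. In each epoch, first reveal everything except her responses, including all the labels. This determines which stories are credited to her. Her responses to them are still independent, with their original laws. So her credited responses under each label form an initial segment of an i.i.d. Bernoulli sequence.

By Hoeffding's inequality, the mean of the first $N\ge1$ terms is within $\sqrt{\Lambda/N}$ of its expectation, except with probability $2\delta^2$. The posterior mean is within $1/(N+2)$ of that mean. The sample is within $\sqrt{\Lambda/(N+3)}$ of the posterior mean, except with probability $2\delta^2$. Take a union bound over users, labels and $N\le kT$. The case $N=0$ is trivial. ∎

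For an audience $A$, put
$$\varepsilon^2=\sum_{u\in A}\left[(\tilde a_u-a_u)^2+(\tilde b_u-b_u)^2\right],\qquad h^2=\sum_{u\in A}(a_u-b_u)^2.$$

**Lemma 2.** *There are $K$ and $C_1$, depending only on $\eta$, with the following property. Fix $(\tilde a,\tilde b)$ with $\varepsilon\le\eta/2$, and draw a fresh story with audience $A$.*

- *If $h<K\sqrt\Lambda$, then $P(|\tilde L-L|>C_1\varepsilon\sqrt\Lambda)\le2\delta$. We call such audiences* moderate.
- *Otherwise, $\mathbb E|\tilde p-p|\le4\delta$.*

*Proof.* Condition on the label being fake. The other case is symmetric, with the signs of $L$ and $\tilde L$ reversed. We have
$$\tilde L-L=\sum_{u\in A}\log\frac{\tilde a_u(X_u)}{a_u(X_u)}-\sum_{u\in A}\log\frac{\tilde b_u(X_u)}{b_u(X_u)}.$$
The first sum has mean $-\sum_u\mathrm{KL}(a_u\|\tilde a_u)=O(\varepsilon^2)$. The second would have mean $O(\varepsilon^2)$ under the probabilities $b$. Passing from $b$ to $a$ changes its mean by $O(h\varepsilon)$, by Cauchy–Schwarz.

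The squared ranges of the summands total $O(\varepsilon^2)$. Hoeffding's inequality therefore gives, for some $C'\ge1$ depending only on $\eta$,
$$|\tilde L-L|\le C'\varepsilon\,(h+\sqrt\Lambda)$$
except with probability $2\delta$. This proves the first claim, with $C_1=C'(K+1)$.

By Pinsker's inequality $\mathbb EL\ge2h^2$, and the squared ranges of the summands of $L$ total $O(h^2)$. Enlarging $C'$ if necessary, $L\ge2h^2-C'h\sqrt\Lambda$ except with probability $\delta$.

Choose $K\ge3C'$ with $K^2\ge1+\log(1/\eta)$, and suppose $h\ge K\sqrt\Lambda$. The two bounds give $L,\tilde L\ge h^2\ge\Lambda+\log(1/\eta)$. Hence $p,\tilde p\ge1-\delta$, except with probability $3\delta$. ∎

**Lemma 3.** *Let $s_i,\tilde s_i>0$ be scores with $d_i=|\log(s_i/\tilde s_i)|\le1$, and let $S,\tilde S$ be their top-$k$ sets. Let $\tau_i$ be the $k$-th largest of the $\tilde s_j$ with $j\ne i$. Then*
$$\sum_{i\in S}s_i-\sum_{i\in\tilde S}s_i\le3\sum_id_i\tau_i\,\mathbf 1\{|\log(\tilde s_i/\tau_i)|\le2d_i\}.$$

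*Proof.* Match $S\setminus\tilde S$ with $\tilde S\setminus S$. Consider a matched pair with $i\in S\setminus\tilde S$ and $j\in\tilde S\setminus S$, and let $m\in\{i,j\}$ be the one with the larger $d_m$.

Both $\tau_i$ and $\tau_j$ lie in $[\tilde s_i,\tilde s_j]$. Since $s_i\ge s_j$, we have $\tilde s_j/\tilde s_i\le e^{2d_m}$. So the indicator for $m$ equals 1. Moreover,
$$s_i-s_j\le e^{d_m}\tilde s_i-e^{-d_m}\tilde s_j\le(e^{d_m}-e^{-d_m})\tau_m\le3d_m\tau_m .$$
Distinct pairs are charged to distinct indices. ∎

*Proof of Theorem 3.* Let $\Phi=\sum_{u,y}\log(1+N_{u,y})$, and write $\Delta$ for increments over one epoch. The potential $\Phi$ is nondecreasing and at most $2n\log(1+kT)$. It suffices to prove that
$$\mathbb E\ell_t\le CV\Lambda^2\,\mathbb E\Delta\Phi+CVM\delta, \tag{4}$$
since summing over $t$ gives the theorem.

Condition on the past, the audiences, the value laws and the sample. The conditional loss is always at most $V$. So the failure of Lemma 1 costs $O(V\delta)$, and we may assume that its bounds hold.

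*Calibration epochs.* Selection ignores the flags, so every selected story is credited to all its viewers. One selected story has $W(A_i)>c/\Lambda^2$, and each of its labels has probability at least $\eta$. Hence $\mathbb E\Delta\Phi\ge\eta c(\log2)/\Lambda^2$, which gives (4).

In the remaining epochs, every audience has $\varepsilon^2\le16\Lambda W(A_i)\le16c/\Lambda$. Take $c$ small enough that $\varepsilon\le\eta/2$ and
$$B_i:=4C_1\Lambda\sqrt{W(A_i)}\le1 .$$

*The loss is quadratic in the error.* Let $E_i$ be the event that $|\tilde L_i-L_i|\le B_i$. Put $p_i'=p_i$ if $A_i$ is moderate and $E_i$ holds, and $p'_i=\tilde p_i$ otherwise. By Lemma 2, $\mathbb E|p_i-p_i'|\le4\delta$. Values are independent of flags, so replacing $p$ by $p'$ in the objective changes the expected loss by at most $4VM\delta$.

Let $d_i=|\log(p_i'/\tilde p_i)|$, which is zero unless $A_i$ is moderate and $E_i$ holds. The derivative of $\log p$ with respect to $L$ is $1-p$. This derivative changes by a factor of at most $e$ over an interval of length 1. Therefore
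$$d_i\le1,\qquad d_i^2\le e^2B_i^2(1-p_i)\mathbf 1_{E_i}.$$

Apply Lemma 3 with $s_i=v_ip_i'$ and $\tilde s_i=v_i\tilde p_i$. The threshold $\tau_i$ is independent of the value, label and flags of story $i$, and $\mathbb E\tau_i\le V/k$.

Given everything except $v_i$, story $i$ is selected with probability $q_i=H_i(\tau_i/\tilde p_i)$. By assumption 3, the indicator in Lemma 3 has conditional probability at most
$$(e^{2\alpha d_i}-e^{-2\alpha d_i})\,q_i\le Cd_iq_i.$$
Given the flags of story $i$, $q_i$ is decreasing in $\tau_i$. The association inequality therefore lets us replace the factor $\tau_i$ by its mean. This gives
$$\mathbb E\ell_t\le\frac{CV}{k}\sum_{i\text{ moderate}}B_i^2\,\mathbb E\left[\mathbf 1_{E_i}(1-p_i)q_i\right]+4VM\delta. \tag{5}$$

*Stories that cause loss are reviewed under both labels.* Let $\pi_{i,y}$ be the probability that story $i$ is selected and has label $y$. Then $\pi_{i,f}=\mathbb E[p_iq_i]$ and $\pi_{i,\bar f}=\mathbb E[(1-p_i)q_i]$. The expectation in (5) is at most $\pi_{i,\bar f}$.

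It is also at most $C(\pi_{i,f}+\delta)$, because
$$\mathbb E[\mathbf 1_{E_i}q_i]\le e^\alpha\,\mathbb E\,H_i(\tau_i/p_i)\le\frac{e^\alpha}{\omega}\,\mathbb E[p_iH_i(\tau_i/p_i)]\le\frac{e^{2\alpha}}{\omega}(\pi_{i,f}+2\delta).$$
The outer steps use assumption 3, the bound $|\log(\tilde p_i/p_i)|\le1$ on $E_i$, and $P(E_i^c)\le2\delta$. The middle step is the association inequality in $p_i$, with $\mathbb Ep_i=\omega$.

Now expand $B_i^2=16C_1^2\Lambda^2W(A_i)$, and use the bound for label $y$ on the terms of $W(A_i)$ with label $y$. Since $\Lambda^2W(A_i)\le c$, we obtain
$$\mathbb E\ell_t\le\frac{CV\Lambda^2}{k}\sum_i\sum_{u\in A_i}\sum_y\frac{\pi_{i,y}}{1+N_{u,y}}+CVM\delta. \tag{6}$$

*A constant fraction of reviews is credited.* The sampled parameters of all current viewers lie in $[\eta/2,1-\eta/2]$. So one user can change each score by a factor of at most $\rho=4/\eta^2$. Story $i$ is therefore credited to all its viewers whenever $v_i\tilde p_i>\rho^2\tau_i$.

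By assumption 3, this happens together with label $y$ with probability at least $\rho^{-2\alpha}\pi_{i,y}$. Hence the triple sum in (6) is at most
$$\rho^{2\alpha}\,\mathbb E\sum_{u,y}\frac{\Delta N_{u,y}}{1+N_{u,y}}.$$
Each of these ratios $z$ lies in $[0,k]$, so $z\le k\log(1+z)/\log2$ by concavity. Their sum is thus at most $k\,\Delta\Phi/\log 2$. Substituting in (6) proves (4). ∎

**Optimality.** The factor $n$ is necessary when $T\ge n$. Take $M=2$, $k=1$, $\omega=1/2$ and i.i.d. Pareto values. In epoch $t\le n$, show the first story to user $t$ alone and the second to nobody. Draw each $(a_u,b_u)$ independently and uniformly from $\{(3/4,1/4),(1/4,3/4)\}$.

To any learner, the flag is then independent of the label. So the learner earns at most $\mathbb E\max(v_1,v_2)/2$ in each of these epochs. Opt earns $\mathbb E\max(pv_1,v_2/2)$ with $p$ uniform on $\{1/4,3/4\}$, which is strictly larger by Jensen's inequality. Hence every algorithm has regret $\Omega(Vn)$ for some crowd.

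## 5 Conclusions

Grading users on the stories that their own flags selected is inconsistent for every informative crowd on a smooth stream. It can also be far worse than ignoring the crowd. Counting only the responses that did not affect the review removes the bias, and under heavy-tailed values it reduces linear regret to polylogarithmic regret.

The guarantee for Bystander depends on the tail assumption, since with fixed values a user can be pivotal in every review. We have run no experiments. It remains open whether Detective's beliefs always converge or can cycle forever, and whether the factor $\log^3$ can be reduced to a single logarithm.
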